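\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Ztr}{Z^{\mathrm{tr}}}
\newcommand{\Zte}{Z^{\mathrm{te}}}

\title{On Trajectory and Flatness Bounds for SGD:\\ Multi-Scale Perturbation and Tight Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the information-theoretic analysis of SGD by \citet{wang2022}. Their main theorem bounds the generalization error at the order $(hV/n)^{1/3}$, where $n$ is the sample size, $V$ measures the dispersion of the training trajectory and $h$ is the trace of the Hessian near the solution. By perturbing the weights at many noise levels, we improve the exponent to $1/2$, which is optimal. For a bounded loss whose Hessian trace is bounded by $\tau$, we prove a sharper bound that adapts to the training loss. At zero training loss its order is $\kappa\log(1/\kappa)$, where $\kappa=\tau V/n$. We show that SGD attains this bound up to an absolute constant. The bounds need no convexity and do not depend on the number of parameters.
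\end{abstract}

\section{Introduction}

Neural networks trained with stochastic gradient descent (SGD) often generalize well even when they have more parameters than training examples. A bound that accounts for this has to rest on properties of the training run rather than on the size of the model.

One such property is the information that the learned weights carry about the sample \citep{russo2016,xu2017}. It can be controlled when the algorithm injects noise \citep{pensia2018}, but for plain SGD it may be infinite. \citet{neu2021} therefore add Gaussian noise in the analysis only, and pay for the resulting change of the loss. This brings in a second property, the flatness of the solution \citep{hochreiter1997}. \citet{wang2022} simplify the resulting sum of a ``trajectory term'' and a ``flatness term'' and optimize the noise level. For an $R$-subgaussian loss, their closed form is $\frac32R\,\theta^{1/3}$ with $\theta=hV/(Rn)$. Here $h$ is the expected trace of the Hessian, and $V$ is an accumulated gradient dispersion that dominates the variance of the final weights.

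The cube root arises because a single noise level serves both terms. In this paper we pay the trajectory term at a large noise level and the flatness term at a small one, and we show that passing between the two is cheap. This yields the order $R\,\theta^{1/2}$ (Theorem~\ref{thm:sqrt}). A first moment of the Hessian trace on the training data suffices up to a logarithmic factor, and a second moment gives the bound $2R\,\theta^{1/2}$.

Our main result exploits a small training loss as well. Let the loss take values in $[0,B]$, let its Hessian trace be at most $\tau$ in absolute value, and put $\kappa=\tau V/n$. Theorem~\ref{thm:main} bounds the generalization error by a constant multiple of
\[
\sqrt{\kappa\,\hat L\,\log(eB/\hat L)}+\kappa\log(eB/\kappa),
\]
where $\hat L$ is the expected training loss. For models that interpolate the data, the rate is thus $(\log n)/n$. The best rate we know of in earlier Hessian-trace bounds for general models is $n^{-1/2}$ \citep{zhang2024}. The proof uses a dimension-free gradient estimate for nonnegative functions with bounded Laplacian, together with an auxiliary weight whose information cost telescopes across noise levels.

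We then apply the bounds to linear and two-layer networks. Finally, we construct problems on which SGD attains Theorem~\ref{thm:main}, including its logarithms. All proofs are in the Appendix.

\paragraph{Other Related Literature}
\citet{peng2025} work with the covariance of the final weights, and shift these weights along flat directions before adding noise. Their shift is complementary to our analysis, which applies to any output and hence also to the shifted one. \citet{lugosi2022} reach the rate $n^{-1/2}$ for infinitely smooth losses, with a constant that involves the dimension and derivatives of every order. \citet{lemire2026} observe that the price of smoothing is itself a generalization gap, a fact that we also use. They obtain the rate $n^{-1/2}$ for smooth Lipschitz losses from Jacobian and Hessian norms of the network, whereas we control only the trace of the Hessian of the loss. The use of many scales follows the chaining bounds of \citet{asadi2018}, \citet{zhou2022} and \citet{clerico2022}. Bounds that adapt to the training loss are known for smooth losses of a scalar prediction, in terms of the Rademacher complexity of the predictors \citep{srebro2010}. Theorem~\ref{thm:main} has the same shape as the tight margin bound for halfspaces of \citet{larsen2025}.

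\section{Preliminaries}

\paragraph{Risks and Generalization Error}
Let $S=(Z_1,\dots,Z_n)$ be drawn i.i.d.\ from a distribution $\mu$ on $\mathcal Z$, and let $\ell:\R^d\times\mathcal Z\to[0,\infty)$ be a measurable loss. Write $L_\mu(w)=\E_{Z\sim\mu}\ell(w,Z)$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. An algorithm starts from $W_0$, which is independent of $S$, and outputs $W$. Its generalization error is
\[
\gen\triangleq\E[L_\mu(W)-L_S(W)].
\]
Let $S'=(Z_1',\dots,Z_n')\sim\mu^n$ be independent of $(S,W_0,W)$. Let $(\Ztr,\Zte)=(Z_i,Z_i')$ for a uniform index $i$ that is independent of all other variables. For a random element $Y$ and a function $f$, define
\[
\gap(f;Y)\triangleq\E[f(Y,\Zte)-f(Y,\Ztr)],
\]
so that $\gen=\gap(\ell;W)$. We call $X$ $R$-subgaussian if $\log\E e^{\lambda(X-\E X)}\le\lambda^2R^2/2$ for all $\lambda\in\R$. A variable with values in $[0,B]$ is $B/2$-subgaussian. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\E X^2)^{1/2}$.

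\begin{lem}[{\citealp[Theorem 1]{xu2017}}]\label{lem:xu}
If $\ell(w,Z)$ is $R$-subgaussian for every $w$ and $(Y,S)$ is independent of $S'$, then $|\gap(\ell;Y)|\le R\sqrt{2I(Y;S)/n}$.
\end{lem}

\paragraph{Stochastic Gradient Descent}
Fix the indices that make up the batches $B_1,\dots,B_T$. SGD iterates $W_t=W_{t-1}-\lambda_tg_t$ with $g_t=\nabla L_{B_t}(W_{t-1})$, and outputs $W=W_T$. The expected gradient dispersion of \citet{wang2022} is $\mathbb V_t=\E\|g_t-c_t\|^2$, where $c_t$ is the deterministic vector $\E\nabla\ell(W_{t-1},Z)$. Like \citet{peng2025}, we use the variance of the output instead:
\begin{equation}\label{eq:V}
V\triangleq\E\big\|W-\E[W|W_0]\big\|^2\le\Big(\sum_{t=1}^T\lambda_t\sqrt{\mathbb V_t}\Big)^2\le T\sum_{t=1}^T\lambda_t^2\mathbb V_t\triangleq\overline V.
\end{equation}
For the first inequality, replace $\E[W|W_0]$ by $W_0-\sum_t\lambda_tc_t$ and apply Minkowski's inequality. The bounds of Section~\ref{sec:bounds} hold for every algorithm, and for SGD they remain true with $\overline V$ in place of $V$. We assume $0<V<\infty$, since $V=0$ gives $\gen=0$.

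\paragraph{Auxiliary Weights}
Let $N\sim\mathcal N(0,\mathbf I_d)$ be independent of everything above, and set $Y_s=W+\sqrt sN$. The auxiliary process of \citet{neu2021}, which adds noise of variance $\sigma_t^2$ at step $t$, ends at $Y_s$ with $s=\sum_t\sigma_t^2$. We assume that the expected training and test losses of $Y_s$ are finite for all $s\ge0$. Let $P_sf(w)=\E f(w+\sqrt sN)$, and define the sensitivity of the loss and the flatness term by
\[
\gamma_s\triangleq P_s\ell-\ell,\qquad F(s)\triangleq\E[\gamma_s(W,\Ztr)-\gamma_s(W,\Zte)]=\gen-\gap(\ell;Y_s).
\]
Throughout, $\Delta f=\mathrm{Tr}(\nabla_w^2f)$ denotes the Hessian trace. Whenever it appears, we assume that $f$ is $C^2$ in $w$ and that $f$ and $\Delta f$ grow at most polynomially in $w$. The heat equation then gives the exact identity
\begin{equation}\label{eq:heat}
P_sf-f=\frac12\int_0^sP_t\Delta f\,dt.
\end{equation}
The result that we improve is the following.

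\begin{lem}[{\citealp[Theorem 2]{wang2022}}]\label{lem:wm}
If $\ell(w,Z)$ is $R$-subgaussian for every $w$, then for all $\sigma_1,\dots,\sigma_T>0$, SGD satisfies
\[
|\gen|\le\sqrt{\frac{R^2d}{n}\sum_{t=1}^T\log\Big(1+\frac{\lambda_t^2\mathbb V_t}{d\sigma_t^2}\Big)}+\Big|F\Big(\sum_{t=1}^T\sigma_t^2\Big)\Big|.
\]
\end{lem}

The second half of their theorem assumes that perturbation does not lower the population risk. Its proof replaces $\ell$ by a second-order Taylor polynomial, so that the expected training Hessian trace takes the same value $h$ at all noise levels. Optimizing the noise gives
\begin{equation}\label{eq:wm}
\gen\le\frac32\Big(\frac{R^2h\overline V}{n}\Big)^{1/3}.
\end{equation}

\section{New Generalization Bounds for SGD}\label{sec:bounds}

Doubling the noise variance from $s$ to $2s$ changes the generalization error by exactly $\gap(\gamma_s;Y_s)$. The function $\gamma_s$ is small on the training data, and it is evaluated at a weight that is already noisy. The next lemma profits from both facts. Define the increasing function $\psi(x)=x\sqrt{2\log(e+4/x)}$ for $x>0$.

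\begin{lem}\label{lem:key}
Let $(Y,S)$ be independent of $S'$, with $I(Y;S)\le n\iota$ for some $\iota>0$. Let $f(y,Z)$ be $\rho$-subgaussian for $P_Y$-almost every $y$, and let $f(Y,\Ztr)$ and $f(Y,\Zte)$ be integrable. Then
\[
|\gap(f;Y)|\le2\sqrt{2\rho\,\psi(\iota)\,\E|f(Y,\Ztr)|}+3\rho\,\psi(\iota).
\]
\end{lem}

Summing over noise levels gives a bound that needs no differentiability.

\begin{thm}\label{thm:multi}
Let $\ell(w,Z)$ be $R$-subgaussian for every $w$. Fix $s_0>0$ and an integer $K\ge0$. Put
\[
s_k=2^ks_0,\qquad \iota_k=\frac d{2n}\log\Big(1+\frac V{ds_k}\Big),\qquad\Gamma_k=\E|\gamma_{s_k}(Y_{s_k},\Ztr)|.
\]
Then
\[
|\gen-F(s_0)|\le R\sqrt{2\iota_K}+\sum_{k=0}^{K-1}\Big(4\sqrt{R\,\Gamma_k\,\psi(\iota_k)}+6R\,\psi(\iota_k)\Big).
\]
\end{thm}

The case $K=0$, $s_0=\sum_t\sigma_t^2$ implies Lemma~\ref{lem:wm}. Indeed, Eq.~\ref{eq:V} and Cauchy--Schwarz give $V/s_0\le\sum_t\lambda_t^2\mathbb V_t/\sigma_t^2$, and $x\mapsto\log(1+x)$ is subadditive. Larger values of $K$ improve the exponent in Eq.~\ref{eq:wm}.

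\begin{thm}\label{thm:sqrt}
Let $\ell(w,Z)$ be $R$-subgaussian for every $w$, and let $h>0$.
\begin{enumerate}
\item[(i)] Suppose that $\E|\Delta\ell(Y_s,\Ztr)|\le h$ and $\E L_\mu(W)\le\E L_\mu(Y_s)$ for all $0<s\le R/h$. If $hV\le Rn$, then
\[
\gen\le13\sqrt{\frac{RhV}{n}}\,\log^{5/4}\Big(\frac{8Rn}{hV}\Big).
\]
\item[(ii)] Suppose instead that $\|\Delta\ell(Y_s,\Zte)-\Delta\ell(Y_s,\Ztr)\|_{L^2}\le h$ for all $0<s\le R/h$. Then
\[
|\gen|\le2\sqrt{\frac{RhV}{n}}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Part (i) keeps the subgaussian assumption and the population risk condition behind Eq.~\ref{eq:wm}, and it too uses only a first moment of the Hessian trace on training examples. Its hypotheses differ in two ways. The trace enters in absolute value. Also, the conditions are imposed explicitly for noise variances up to $R/h$, which takes the place of the Taylor approximation. Part (ii) needs no condition on the population risk.
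\end{rem}

We turn to bounds that improve when the loss is small. A nonnegative function whose Hessian has operator norm at most $\beta$ satisfies $\|\nabla f\|^2\le2\beta f$ \citep{glaeser1963}. \citet{li2006} prove a local version that assumes only a bound on the Laplacian, with a constant depending on the dimension. On the whole space, this dependence can be removed.

\begin{lem}\label{lem:grad}
Let $f:\R^d\to[0,\infty)$ be bounded and $C^2$, with $|\Delta f|\le\tau$. Then $\|\nabla f\|^2\le25\tau f$ everywhere. In particular, $\sqrt f$ is $\frac52\sqrt\tau$-Lipschitz.
\end{lem}

This allows us to cut the loss into dyadic layers without losing control of the Hessian trace, and to give each layer its own noise level. To account for the information used by all the layers, we adopt the supersample of \citet{steinke2020}. Draw $2n$ i.i.d.\ points $Z_i^{+},Z_i^{-}$ and independent uniform signs $U=(U_1,\dots,U_n)$, and realize the two samples as $Z_i=Z_i^{U_i}$ and $Z_i'=Z_i^{-U_i}$. Let $G=(W_0,(Z_i^+,Z_i^-)_{i\le n})$, which is independent of $U$.

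\begin{lem}\label{lem:replica}
Let $Y_s'=W+\sqrt sN'$, where $N'$ is an independent copy of $N$. Using fresh randomness, draw $Y_s^\circ$ from the conditional law of $Y_s'$ given $(Y_s,G)$. Then $(G,Y_s,Y_s^\circ)$ has the law of $(G,Y_s,Y_s')$, and $I(Y_s,Y_s^\circ;U|G)\le V/(2s)$. Moreover, if $s_k=2^ks_0$ with $s_0>0$, then for every $K$,
\[
\sum_{k=1}^Ks_k\,I(Y_{s_k}^\circ;U|G)\le V.
\]
\end{lem}

For the weights $Y_{s_k}$ themselves, the usual estimate of this sum is $KV/2$. One can generate $Y_s^\circ$ by sampling a weight from the posterior given $(Y_s,G)$ and perturbing it again. Posterior resampling also appears in recent proofs of the majorizing measure theorem \citep{liu2025,zadik2026}. The summability across scales is inspired by chaining estimates for uniformly convex bodies \citep{guedon2007}.

These two lemmas lead to the main result.

\begin{thm}\label{thm:main}
Assume that $0\le\ell\le B$ and $|\Delta\ell|\le\tau$ on $\R^d\times\mathcal Z$, where $\tau>0$. Let
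\[
\kappa=\frac{\tau V}{n},\qquad\hat L=\E L_S(W),\qquad\bar L=\tfrac12\E[L_S(W)+L_\mu(W)].
\]
Then, with $C=800$ and the convention $0\log(1/0)=0$,
\begin{equation}\label{eq:main}
|\gen|\le C\sqrt{\kappa\,\bar L\,\log(eB/\bar L)}.
\end{equation}
Consequently, there is an absolute constant $C'$ such that, whenever $\kappa\le B$,
\begin{equation}\label{eq:main2}
\gen\le C'\Big(\sqrt{\kappa\,\hat L\,\log(eB/\hat L)}+\kappa\log(eB/\kappa)\Big).
\end{equation}
\end{thm}

Since the algorithm is arbitrary, it may select the worst weight in a ball. A standard peeling argument then gives a uniform bound.

\begin{cor}\label{cor:uniform}
Let $\ell$ be as in Theorem~\ref{thm:main}. Fix $\eta,\delta\in(0,1]$ and a ball of radius $r>0$ in $\R^d$ with $\kappa_r=\tau r^2/n\le B$. With probability at least $1-\delta$, every $w$ in the ball satisfies
\[
L_\mu(w)\le(1+\eta)L_S(w)+\frac{C''}{\eta}\Big(\kappa_r\log\frac{eB}{\kappa_r}+\frac{B\log(2/\delta)}{n}\Big),
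\]
where $C''$ is an absolute constant.
\end{cor}

\begin{rem}
\citet[Theorem 2.1]{zhang2024} state a bound of this form with an additive term of order $\sqrt{B\kappa_r}$, plus a remainder of order $n^{-3/4}$ whose derivation involves the dimension. They assume a Lipschitz Hessian and an upper bound on its trace over the hypothesis set. Corollary~\ref{cor:uniform} needs a two-sided bound on all of $\R^d$ but no Lipschitz Hessian. It replaces $\sqrt{B\kappa_r}$ by $\kappa_r\log(eB/\kappa_r)$.
\end{rem}

\section{Application in Linear Networks and Two-Layer Networks}

Let $z=(x,y)$ with $\|x\|\le1$, and let $\ell(w,z)=\phi(f(w,x),y)$. Assume that $\phi$ takes values in $[0,1]$ and is $C^2$ in its first argument, with $|\phi'|,|\phi''|\le1$. Both results below involve the trajectory only through the training losses, via
\[
D^2\triangleq2T\sum_{t=1}^T\lambda_t^2\,\E L_{B_t}(W_{t-1}).
\]

\begin{cor}[Linear Networks]\label{cor:linear}
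If $f(w,x)=w^\top x$, then SGD satisfies $|\gen|\le CD\sqrt{\bar L\log(e/\bar L)/n}$.
\end{cor}

For this model $\tau=1$, and Corollary~\ref{cor:uniform} can be compared with Theorem 1 of \citet{srebro2010}. On a Euclidean ball their fast term is $r^2\log^3(n)/n$, and ours is $r^2\log(en/r^2)/n$.

\begin{cor}[Two-Layer Networks]\label{cor:two}
Let $f(w,x)=m^{-1/2}\sum_{j=1}^mA_j\,\varphi(w_j^\top x)$, where the fixed signs $A_j$ sum to zero and $|\varphi'|,|\varphi''|,|\varphi'''|\le1$. If the $m$ neurons are initialized i.i.d., then SGD satisfies $|\gen|\le2D\sqrt{(2+D)/n}$.
\end{cor}

Here the supremum of the Hessian trace can grow like $\sqrt m$. The bound is free of the width because Theorem~\ref{thm:sqrt} only evaluates the trace at perturbations of the learned weights.

\section{Tightness of the Bounds}

The next theorem shows that the rates above cannot be improved, even when the algorithm is required to be SGD.

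\begin{thm}\label{thm:lower}
Let $B>0$. In each case below there are a distribution, a loss satisfying the assumptions of Theorem~\ref{thm:main}, and a constant learning rate, such that SGD started at $W_0=0$ behaves as stated.
\begin{enumerate}
\item[(a)] Let $1\le d\le n$. The population risk is constant, $\tau=B/2$, and one full-batch step gives
\[
V=\overline V=d,\qquad\gen\ge\tfrac14\sqrt{B\tau V/n}.
\]
\item[(b)] Let $d\ge2$ and $\nu=n/d$. Let $k$ be an integer with $0\le k\le\nu-\sqrt{3\nu}$, and put $q=\Pr(\mathrm{Bin}(n,1/d)\le k)$. One epoch with batch size one gives
\[
Bq/4\le\bar L\le Bq/2,\qquad\gen\ge c\sqrt{\kappa\,\bar L\,\log(eB/\bar L)},
\]
where $c>0$ is an absolute constant. If $k=0$, then also $\hat L=0$ and $\gen\ge c\,\kappa\log(eB/\kappa)$.
\end{enumerate}
\end{thm}

In case (a), Theorem~\ref{thm:sqrt}(ii) applies with $R=B/2$ and $h=2\tau$, and it is tight within a factor of $8$. Since $V=\overline V$ there, the exponent $1/2$ is also optimal in terms of gradient dispersion. In case (b), varying $k$ moves $\bar L/B$ from exponentially small in $\nu$ up to a constant, and Eq.~\ref{eq:main} is tight throughout. This case concerns $V$, and we do not claim the same tightness for $\overline V$.

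\section{Conclusion and Outlook}

The trade-off between trajectory and flatness has exponent $1/2$ in general. For bounded losses with bounded Hessian trace, it has exponent $1$ at zero training loss, with exactly one logarithm. We have not optimized the constants or evaluated the bounds on trained networks, and the constant in Theorem~\ref{thm:main} is too large for numerical use. We leave open whether the logarithm in Theorem~\ref{thm:sqrt}(i) is needed, and whether Theorem~\ref{thm:main} holds under local moment conditions like those of Theorem~\ref{thm:sqrt}.

\begin{thebibliography}{99}\small

\bibitem[Asadi et~al.(2018)]{asadi2018}
A.~R. Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. In \emph{NeurIPS}, 2018.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

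\bibitem[Bousquet(2002)]{bousquet2002}
O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334:495--500, 2002.

\bibitem[Clerico et~al.(2022)]{clerico2022}
E.~Clerico, A.~Shidani, G.~Deligiannidis, and A.~Doucet. Chained generalisation bounds. In \emph{COLT}, 2022.

\bibitem[Glaeser(1963)]{glaeser1963}
G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Annales de l'Institut Fourier}, 13:203--210, 1963.

\bibitem[Gr{\o}nlund et~al.(2020)]{gronlund2020}
A.~Gr{\o}nlund, L.~Kamma, and K.~G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In \emph{ICML}, 2020.

\bibitem[Gu\'edon \& Rudelson(2007)]{guedon2007}
O.~Gu\'edon and M.~Rudelson. $L_p$-moments of random vectors via majorizing measures. \emph{Advances in Mathematics}, 208:798--823, 2007.

\bibitem[Hochreiter \& Schmidhuber(1997)]{hochreiter1997}
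S.~Hochreiter and J.~Schmidhuber. Flat minima. \emph{Neural Computation}, 9:1--42, 1997.

\bibitem[Klein \& Young(2015)]{klein2015}
P.~Klein and N.~E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing}, 44:1154--1172, 2015.

\bibitem[Larsen \& Schalburg(2025)]{larsen2025}
K.~G. Larsen and N.~Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

\bibitem[Lemire~Paquin et~al.(2026)]{lemire2026}
A.~Lemire~Paquin, B.~Chaib-Draa, and P.~Gigu\`ere. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

\bibitem[Li \& Nirenberg(2006)]{li2006}
Y.~Y. Li and L.~Nirenberg. Generalization of a well-known inequality. In \emph{Contributions to Nonlinear Analysis}. Birkh\"auser, 2006.

\bibitem[Liu(2025)]{liu2025}
J.~Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

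\bibitem[Lugosi \& Neu(2022)]{lugosi2022}
G.~Lugosi and G.~Neu. Generalization bounds via convex analysis. In \emph{COLT}, 2022.

\bibitem[Neu et~al.(2021)]{neu2021}
G.~Neu, G.~K. Dziugaite, M.~Haghifam, and D.~M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. In \emph{COLT}, 2021.

\bibitem[Peng et~al.(2025)]{peng2025}
Z.~Peng, J.~Zhang, Y.~Wang, L.~Qi, Y.~Shi, and Y.~Gao. Leveraging flatness to improve information-theoretic generalization bounds for SGD. In \emph{ICLR}, 2025. arXiv:2601.01465.

\bibitem[Pensia et~al.(2018)]{pensia2018}
A.~Pensia, V.~Jog, and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. In \emph{ISIT}, 2018.

\bibitem[Russo \& Zou(2016)]{russo2016}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem[Srebro et~al.(2010)]{srebro2010}
N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.

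\bibitem[Steinke \& Zakynthinou(2020)]{steinke2020}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.

\bibitem[Wang \& Mao(2022)]{wang2022}
Z.~Wang and Y.~Mao. On the generalization of models trained with SGD: Information-theoretic bounds and implications. In \emph{ICLR}, 2022. arXiv:2110.03128.

\bibitem[Xu \& Raginsky(2017)]{xu2017}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.

\bibitem[Zadik(2026)]{zadik2026}
I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

\bibitem[Zhang et~al.(2024)]{zhang2024}
H.~R. Zhang, D.~Li, and H.~Ju. Noise stability optimization for finding flat minima: A Hessian-based regularization approach. \emph{TMLR}, 2024. arXiv:2306.08553.

\bibitem[Zhou et~al.(2022)]{zhou2022}
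R.~Zhou, C.~Tian, and T.~Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192, 2022.

\end{thebibliography}

\appendix

\section{Two Standard Estimates}

The following are variants of the Gaussian channel bound used by \citet{pensia2018} and of the conditional mutual information bound of \citet{steinke2020}. We prove them in the form that we need.

\begin{lem}\label{lem:channel}
For $s>0$, each of $I(Y_s;S)$, $I(Y_s;W|G)$ and $I(Y_s;U|G)$ is at most $\frac d2\log(1+\frac V{ds})\le\frac V{2s}$.
\end{lem}

\begin{proof}
Let $\mathsf h$ denote differential entropy. For $A=W_0$ or $A=G$,
\[
I(Y_s;W|A)=\mathsf h(Y_s|A)-\mathsf h(\sqrt sN)\le\mathsf h(Y_s-\E[W|W_0])-\mathsf h(\sqrt sN)\le\frac d2\log\frac{V+ds}{ds},
\]
because a spherical Gaussian maximizes entropy for a given second moment. Since $W_0$ is independent of $S$, we have $I(Y_s;S)\le I(Y_s;S|W_0)$. Data processing gives $I(Y_s;S|W_0)\le I(Y_s;W|W_0)$ and $I(Y_s;U|G)\le I(Y_s;W|G)$.
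\end{proof}

Let $\bar Z$ be one of the $2n$ points $Z_i^\pm$, selected by a uniform index that is independent of all other variables. Then $\E f(Y,\bar Z)=\frac12\E[f(Y,\Ztr)+f(Y,\Zte)]$ for every $Y$ and $f\ge0$. In particular, $\bar L=\E\ell(W,\bar Z)$.

\begin{lem}\label{lem:cmi}
For any random element $Y$ jointly distributed with $(G,U)$, and any $f$ for which the first norm below is finite,
\[
|\gap(f;Y)|\le\sqrt{\frac{2I(Y;U|G)}n}\,\|f(Y,\Zte)-f(Y,\Ztr)\|_{L^2}\le\sqrt{\frac{8I(Y;U|G)}n}\,\|f(Y,\bar Z)\|_{L^2}.
\]
\end{lem}

\begin{proof}
Let $a_i=f(Y,Z_i^-)-f(Y,Z_i^+)$ and $m_i=\E[U_i|Y,G]$. Then
\[
\gap(f;Y)=\frac1n\sum_i\E[U_ia_i]=\frac1n\sum_i\E[m_ia_i].
\]
Pinsker's inequality gives $\E m_i^2\le2I(Y;U_i|G)$. The signs are independent given $G$, so $\sum_iI(Y;U_i|G)\le I(Y;U|G)$. Cauchy--Schwarz now proves the first inequality, and $(a-b)^2\le2a^2+2b^2$ proves the second.
\end{proof}

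\section{A Key Lemma: Proof of Lemma \ref{lem:key}}

\begin{proof}
Let $Q$ be the law of $(Y,\Ztr)$, and let $P=P_Y\otimes\mu$ be the law of $(Y,\Zte)$. Convexity of the KL divergence and independence of the $Z_i$ give
\[
\mathrm{D_{KL}}(Q\|P)\le\frac1n\sum_iI(Y;Z_i)\le\iota.
\]
Put $a=\sqrt{2\log(e+4/\iota)}\ge\sqrt2$ and $M=\rho a$, and let $[x]$ denote $x$ clipped to $[-M,M]$. With $m(y)=\E_\mu f(y,Z)$ and $X=f-m$, write
\[
f=g+r+(m-[m]),\qquad g=[X]+[m],\qquad r=X-[X].
\]
The summand $m-[m]$ depends only on $y$, so its gap is zero.

For $g$ we use the usual Hellinger change of measure. Clipping is odd and $1$-Lipschitz, so $|g|=|[X]-[-m]|\le|f|$. Also $|g|\le2M$. Let $p,q$ be densities of $P,Q$ with respect to a common measure, and recall that $\int(\sqrt p-\sqrt q)^2\le\mathrm{D_{KL}}(Q\|P)$. From $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and Cauchy--Schwarz,
\begin{equation}\label{eq:hell}
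|\gap(g;Y)|\le2\sqrt{\iota\,\E_Qg^2}+2M\iota\le2\sqrt{2M\iota\,\E_Q|f|}+2M\iota.
\end{equation}

For $r$, note that $|r|=(|X|-M)_+$ and take $\lambda=a/\rho$. Subgaussianity gives
\[
\E_Pe^{\lambda|r|}-1\le\E_Pe^{\lambda(|X|-M)}\le2e^{\lambda^2\rho^2/2-\lambda M}=2e^{-a^2/2}\le\iota/2.
\]
Hence $\lambda\E_P|r|\le\iota/2$. The Donsker--Varadhan inequality gives $\lambda\E_Q|r|\le\iota+\log\E_Pe^{\lambda|r|}\le3\iota/2$. Therefore $|\gap(r;Y)|\le2\rho\iota/a\le M\iota$. Adding this to Eq.~\ref{eq:hell} and using $M\iota=\rho\,\psi(\iota)$ proves the lemma.
\end{proof}

\section{Multi-Scale Bounds: Proof of Theorem \ref{thm:multi} and Theorem \ref{thm:sqrt}}

\subsection{Proof of Theorem \ref{thm:multi}}

\begin{proof}
Since $P_{2s}\ell-P_s\ell=P_s\gamma_s$, we have $\gap(\ell;Y_{2s})-\gap(\ell;Y_s)=\gap(\gamma_s;Y_s)$. Thus
\[
\gen-F(s_0)=\gap(\ell;Y_{s_0})=\gap(\ell;Y_{s_K})-\sum_{k=0}^{K-1}\gap(\gamma_{s_k};Y_{s_k}).
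\]
Lemma~\ref{lem:channel} gives $I(Y_{s_k};S)\le n\iota_k$, so $|\gap(\ell;Y_{s_K})|\le R\sqrt{2\iota_K}$ by Lemma~\ref{lem:xu}. By Jensen's inequality, $P_s\ell(y,Z)$ is $R$-subgaussian whenever its mean is finite, which holds for almost every value $y$ of $Y_s$. By Cauchy--Schwarz, the difference $\gamma_s(y,Z)$ of two $R$-subgaussian variables is $2R$-subgaussian. Apply Lemma~\ref{lem:key} with $\rho=2R$ to each term of the sum.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sqrt}}

\begin{proof}
(i) Let $\theta=hV/(Rn)\le1$, $\Lambda=\log(8/\theta)\ge2$ and $a=\sqrt{2\Lambda}$. Apply Theorem~\ref{thm:multi} with $K=\lceil\frac12\log_2(1/\theta)\rceil$ and $s_0=2^{-K}R/h$. Then $s_K=R/h$, $\theta^{-1/2}\le2^K\le2\theta^{-1/2}$ and $K\le0.73\Lambda$.

The population risk condition and Eq.~\ref{eq:heat} give
\[
F(s_0)\le\E\gamma_{s_0}(W,\Ztr)\le hs_0/2\le R\sqrt\theta/2.
\]
Next, $\iota_k\le x_k\triangleq V/(2ns_k)=2^{K-k-1}\theta$. In particular $R\sqrt{2\iota_K}\le R\sqrt\theta$. For $k<K$ we have $x_k\ge\theta$, so $\psi(\iota_k)\le\psi(x_k)\le ax_k$. For these $k$, Eq.~\ref{eq:heat} also gives
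\[
\Gamma_k\le\frac12\int_{s_k}^{2s_k}\E|\Delta\ell(Y_t,\Ztr)|\,dt\le\frac{hs_k}2,
\]
so $\Gamma_kx_k\le R\theta/4$. Finally, $\sum_{k<K}x_k\le2^K\theta\le2\sqrt\theta$. Altogether,
\[
\gen\le R\sqrt\theta\,\big(\tfrac32+2K\sqrt a+12a\big)\le R\sqrt\theta\,(0.7+1.8+10.1)\Lambda^{5/4}\le13R\sqrt\theta\,\Lambda^{5/4}.
\]

(ii) By Eq.~\ref{eq:heat} and Fubini's theorem, for $s\le R/h$,
\begin{equation}\label{eq:heatgap}
\gap(\ell;W)=\gap(\ell;Y_s)-\frac12\int_0^s\gap(\Delta\ell;Y_t)\,dt.
\end{equation}
Lemmas~\ref{lem:xu} and~\ref{lem:channel} give $|\gap(\ell;Y_s)|\le R\sqrt{V/(ns)}$. Lemmas~\ref{lem:channel} and~\ref{lem:cmi} give $|\gap(\Delta\ell;Y_t)|\le h\sqrt{V/(nt)}$. Hence $|\gen|\le\sqrt{V/n}\,(R/\sqrt s+h\sqrt s)$. Take $s=R/h$.
\end{proof}

\section{Fast Rates: Proof of Theorem \ref{thm:main}}

\subsection{Proof of Lemma \ref{lem:grad}}

\begin{proof}
Fix $w$ and a unit vector $v$, and let $\xi=v^\top N$. The fourth Hermite polynomial is $H_4(x)=(x^2-3)^2-6$, and $\E H_4(\xi)^2=24$. For bounded measurable $g$, differentiating the Gaussian kernel gives
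\begin{equation}\label{eq:hermite}
\partial_vP_tg(w)=t^{-1/2}\,\E[g(w+\sqrt tN)\,\xi],\qquad\partial_v^4P_tg(w)=t^{-2}\,\E[g(w+\sqrt tN)H_4(\xi)].
\end{equation}
By Eq.~\ref{eq:heat}, $P_sf=P_{s'}f-\frac12\int_s^{s'}P_t\Delta f\,dt$ for $0<s<s'$. Differentiate four times and let $s'\to\infty$. Since $f$ is bounded, $\partial_v^4P_{s'}f\to0$, and so
\begin{equation}\label{eq:fourth}
\big|\E[f(w+\sqrt sN)H_4(\xi)]\big|=s^2|\partial_v^4P_sf(w)|\le\frac{s^2}2\int_s^\infty\frac{\sqrt{24}\,\tau}{t^2}\,dt=\sqrt6\,\tau s.
\end{equation}
For every real $x$,
\[
|x|\le\frac{x^2}4+1=\frac{x^2-3}4+\frac74\le\frac{(x^2-3)^2}{16}+2=\frac{H_4(x)}{16}+\frac{19}8.
\]
Multiply this inequality at $x=\xi$ by $f(w+\sqrt sN)\ge0$ and take expectations. Using Eq.~\ref{eq:hermite}, Eq.~\ref{eq:fourth} and $P_sf\le f+\tau s/2$, we obtain
\[
\sqrt s\,|\partial_vP_sf(w)|\le\frac{\sqrt6}{16}\tau s+\frac{19}8\Big(f(w)+\frac{\tau s}2\Big).
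\]
Eq.~\ref{eq:heat} and Eq.~\ref{eq:hermite} also give $|\partial_vP_sf-\partial_vf|\le\frac12\int_0^s\tau t^{-1/2}dt=\tau\sqrt s$. Since $\sqrt6+19+16\le38$,
\[
|\partial_vf(w)|\le\frac{19}8\Big(\frac{f(w)}{\sqrt s}+\tau\sqrt s\Big).
\]
The infimum of the right side over $s>0$ is $\frac{19}4\sqrt{\tau f(w)}$, which proves the gradient bound. It follows that $\|\nabla\sqrt{f+\epsilon}\|\le\frac52\sqrt\tau$ for every $\epsilon>0$. Letting $\epsilon\to0$ gives the Lipschitz bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:replica}}

\begin{proof}
The equality of laws holds by construction. Given $G$, the variables $U\to Y_s\to Y_s^\circ$ form a Markov chain. Hence $I(Y_s,Y_s^\circ;U|G)=I(Y_s;U|G)\le V/(2s)$, and
\[
I(Y_s^\circ;U|G)\le I(Y_s^\circ;Y_s|G)=I(Y_s';Y_s|G).
\]
Write $\mathcal I(s)=I(Y_s;W|G)$. Given $(W,G)$, the variables $Y_s$ and $Y_s'$ are independent, so the chain rule gives
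\[
I(Y_s,Y_s';W|G)=2\mathcal I(s)-I(Y_s';Y_s|G).
\]
The average of $Y_s$ and $Y_s'$ is $W$ plus Gaussian noise of variance $s/2$. Their difference is independent of the triple formed by this average, $W$ and $G$. The left side therefore equals $\mathcal I(s/2)$. We conclude that
\[
s_k\,I(Y_{s_k}^\circ;U|G)\le2s_k\mathcal I(s_k)-2s_{k-1}\mathcal I(s_{k-1}).
\]
The sum over $k=1,\dots,K$ telescopes to at most $2s_K\mathcal I(s_K)$, which is at most $V$ by Lemma~\ref{lem:channel}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We use two facts about an $L$-Lipschitz function $g$ on $\R^d$ \citep[Theorems 3.20 and 5.6]{boucheron2013}. The Gaussian Poincar\'e inequality states that $\mathrm{Var}\,g(N)\le\E\|\nabla g(N)\|^2$ when $g$ is $C^1$. Gaussian concentration states that $\Pr(g(N)\ge\E g(N)+x)\le e^{-x^2/(2L^2)}$ for $x>0$.

\begin{proof}
If $\bar L=0$ then $\gen=0$, so assume $\bar L>0$. Put
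\[
K=\max\{1,\lceil\log_2(B/\bar L)\rceil\},\qquad u_k=2^k\bar L,\qquad s_k=\frac{u_k}{400\tau K}.
\]

\emph{Step 1: layers of the loss.}
Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. For $x\ge0$ define
\[
\Phi_0(x)=\int_0^x\chi(t/u_0)\,dt,\qquad\Phi_k(x)=\int_0^x\big(\chi(t/u_k)-\chi(t/u_{k-1})\big)dt\quad(1\le k\le K),
\]
and let $f_k=\Phi_k\circ\ell$. Since $u_K\ge B$, we have $\ell=\sum_{k=0}^Kf_k$. Each $\Phi_k'$ takes values in $[0,1]$ and vanishes on $[2u_k,\infty)$. Moreover $x|\Phi_k''(x)|\le\sup_tt|\chi'(t)|\le4$, because the two terms of $\Phi_k''$ are never nonzero at the same point. Now $\Delta f_k=\Phi_k'(\ell)\Delta\ell+\Phi_k''(\ell)\|\nabla\ell\|^2$, so Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:layers}
0\le f_k\le2u_k,\qquad\|\nabla f_k\|^2\le50\tau u_k,\qquad|\Delta f_k|\le101\tau.
\end{equation}
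For $k\ge1$, all three of $f_k$, $\nabla f_k$ and $\Delta f_k$ vanish where $\ell\le u_k/2$. Theorem~\ref{thm:sqrt}(ii), applied to the loss $f_0$ with $R=\bar L$ and $h=202\tau$, gives
\begin{equation}\label{eq:bottom}
|\gap(f_0;W)|\le29\sqrt{\kappa\bar L}.
\end{equation}

\emph{Step 2: high layers are rarely active.}
Let $1\le k\le K$ and $0<t\le s_k$, and suppose that $\ell(w,z)\le u_k/8$. By Jensen's inequality and Eq.~\ref{eq:heat},
\[
\E\sqrt{\ell(w+\sqrt tN,z)}\le\sqrt{u_k/8+\tau t/2}\le\sqrt{u_k}/2.
\]
By Lemma~\ref{lem:grad}, the integrand is a $\frac52\sqrt{\tau t}$-Lipschitz function of $N$. Since $1/\sqrt2-1/2\ge1/5$, Gaussian concentration gives
\[
\Pr\big(\ell(w+\sqrt tN,z)>u_k/2\big)\le\exp\Big(-\frac{2u_k}{625\tau t}\Big)\le2^{-K}.
\]
Therefore
\begin{equation}\label{eq:active}
\Pr\big(\ell(Y_t,\bar Z)>u_k/2\big)\le p_k\triangleq\Pr\big(\ell(W,\bar Z)>u_k/8\big)+2^{-K}.
\end{equation}
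For $x\ge0$, the $u_k$ that are smaller than $8x$ sum to at most $16x$. Also $\sum_{k=1}^Ku_k\le2^{K+1}\bar L$. Hence
\begin{equation}\label{eq:mass}
\sum_{k=1}^Ku_kp_k\le18\bar L.
\end{equation}

\emph{Step 3: a single layer.}
Fix $1\le k\le K$, write $Y=Y_{s_k}$ and $Y^\circ=Y^\circ_{s_k}$, and split
\[
\gap(f_k;W)=\underbrace{\gap(f_k;W)-\gap(f_k;Y)}_{a_k}+\underbrace{\gap(f_k;Y)-\gap(f_k;Y^\circ)}_{b_k}+\underbrace{\gap(f_k;Y^\circ)}_{e_k}.
\]
By Eq.~\ref{eq:layers} and Eq.~\ref{eq:active}, $\|\Delta f_k(Y_t,\bar Z)\|_{L^2}\le101\tau\sqrt{p_k}$ for $t\le s_k$. Using Eq.~\ref{eq:heatgap} for $f_k$, together with Lemmas~\ref{lem:channel} and~\ref{lem:cmi},
\[
|a_k|\le\frac12\int_0^{s_k}\sqrt{\frac{4V}{nt}}\,101\tau\sqrt{p_k}\,dt=202\sqrt{\kappa\tau s_kp_k}\le11\sqrt{\kappa u_kp_k}.
\]
The point $\bar Z$ is a function of $G$ and an independent index. By Lemma~\ref{lem:replica}, $(\bar Z,Y,Y^\circ)$ thus has the law of $(\bar Z,Y_{s_k},Y'_{s_k})$. The Poincar\'e inequality gives
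\[
\E\big(f_k(Y,\bar Z)-f_k(Y^\circ,\bar Z)\big)^2=2\,\E\,\mathrm{Var}\big(f_k(Y,\bar Z)\,\big|\,W,\bar Z\big)\le2s_k\E\|\nabla f_k(Y,\bar Z)\|^2\le100\,s_k\tau u_kp_k.
\]
Apply Lemma~\ref{lem:cmi} to the pair $(Y,Y^\circ)$, whose information is at most $V/(2s_k)$ by Lemma~\ref{lem:replica}. This gives
\[
|b_k|\le\sqrt{\frac{4V}{ns_k}\cdot100\,s_k\tau u_kp_k}=20\sqrt{\kappa u_kp_k}.
\]
The same equality of laws gives $\|f_k(Y^\circ,\bar Z)\|_{L^2}=\|f_k(Y,\bar Z)\|_{L^2}\le2u_k\sqrt{p_k}$. With $J_k=I(Y^\circ_{s_k};U|G)$, Lemma~\ref{lem:cmi} yields
\[
|e_k|\le\sqrt{\frac{32u_kJ_k}n}\sqrt{u_kp_k}=\sqrt{\frac{12800\,\tau K\,s_kJ_k}{n}}\sqrt{u_kp_k}.
\]

\emph{Step 4: summing the layers.}
Lemma~\ref{lem:replica} gives $\sum_ks_kJ_k\le V$. By Cauchy--Schwarz and Eq.~\ref{eq:mass},
\[
\sum_{k=1}^K(|a_k|+|b_k|)\le31\sqrt{18\kappa K\bar L},\qquad\sum_{k=1}^K|e_k|\le114\sqrt{18\kappa K\bar L}.
\]
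Together with Eq.~\ref{eq:bottom}, this gives $|\gen|\le645\sqrt{\kappa K\bar L}$. Since $K\le\log(eB/\bar L)/\log2$, Eq.~\ref{eq:main} follows.

For Eq.~\ref{eq:main2}, assume $\gen>0$ and let $m=\max\{\hat L,\gen\}\le B$. Then $\bar L=\hat L+\gen/2\le\frac32m$. On $(0,B]$ the function $\omega(x)=x\log(eB/x)$ is increasing and $\omega(x)/x$ is decreasing, so $\gen^2\le\frac32C^2\kappa\,\omega(m)$. If $m=\hat L$, this gives the first term of Eq.~\ref{eq:main2}. Otherwise $\gen\le\frac32C^2\kappa\log(eB/\gen)$. In that case either $\gen\le\kappa$ or $\gen\le\frac32C^2\kappa\log(eB/\kappa)$, and both are covered by the second term.
\end{proof}

\subsection{Proof of Corollary \ref{cor:uniform}}

\begin{proof}
Let $\rho_*=\kappa_r\log(eB/\kappa_r)+B\log(2/\delta)/n$. For $\rho\ge\rho_*$, let $X_\rho$ be the supremum of $L_\mu(w)-L_S(w)$ over the points of the ball with $L_\mu(w)\le\rho$. We skip those $\rho$ for which this set is empty. By continuity, the supremum may be taken over a countable dense subset.

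Let $W$ maximize $L_\mu-L_S$ over a fixed finite subset, and let $W_0$ be the center of the ball. Then $V\le r^2$ and $\gen\ge0$, so $\bar L\le\E L_\mu(W)\le\min\{\rho,B\}$. As $\min\{\rho,B\}\ge\kappa_r$, Eq.~\ref{eq:main} gives $\gen\le C\sqrt{\kappa_r\rho\log(eB/\kappa_r)}$. By monotone convergence, $\E X_\rho\le C\sqrt{\rho\rho_*}$.

The inequality of \citet{bousquet2002} has the following consequence. Consider a countable class of centered functions that are bounded by $B$ and have variance at most $v$. The supremum $X$ of their empirical means satisfies $X\le2\E X+\sqrt{2vx/n}+4Bx/(3n)$ with probability at least $1-e^{-x}$. For $X_\rho$ we may take $v=B\rho$.

Let $A=(4(2C+3)/\eta)^2$. For $j\ge0$ put $\rho_j=2^jA\rho_*$ and $x_j=(j+1)\log(2/\delta)$. Then $\sum_je^{-x_j}\le\delta$ and $Bx_j/n\le2^j\rho_*=\rho_j/A$. With probability at least $1-\delta$, therefore,
\[
X_{\rho_j}\le(2C+3)\rho_j/\sqrt A=\eta\rho_j/4\qquad\text{for all }j.
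\]
Given $w$, the first $j$ with $L_\mu(w)\le\rho_j$ satisfies $\rho_j\le\rho_0+2L_\mu(w)$. Hence $(1-\eta/2)L_\mu(w)\le L_S(w)+\eta\rho_0/4$. The claim follows from $(1-\eta/2)^{-1}\le1+\eta$ and $\eta\rho_0=16(2C+3)^2\rho_*/\eta$.
\end{proof}

\section{Application in Neural Networks: Proof of Corollaries \ref{cor:linear} and \ref{cor:two}}

\begin{proof}
In both models $\|\nabla f\|\le1$. Since $\phi\ge0$ and $|\phi''|\le1$, we have $\phi'^2\le2\phi$, and hence $\|g_t\|^2\le2L_{B_t}(W_{t-1})$. It follows that $V\le\E\|W-W_0\|^2\le D^2$. Also,
\[
|\Delta\ell|=\big|\phi''\|\nabla f\|^2+\phi'\Delta f\big|\le1+|\Delta f|.
\]
For the linear model $\Delta f=0$, and Corollary~\ref{cor:linear} is Eq.~\ref{eq:main} with $B=\tau=1$.

For the two-layer model, $\Delta f(w,x)=\|x\|^2m^{-1/2}\sum_jA_j\varphi''(w_j^\top x)$. By Cauchy--Schwarz this is $1$-Lipschitz in $w$, so
\[
|\Delta f(Y_s,x)|\le|\Delta f(W_0+\sqrt sN,x)|+\|W-W_0\|.
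\]
The neurons of $W_0+\sqrt sN$ are i.i.d.\ and independent of $(S,S')$, and $\sum_jA_j=0$. Given the data, $\Delta f(W_0+\sqrt sN,x)$ thus has mean zero and variance at most one. Hence $\|\Delta\ell(Y_s,Z)\|_{L^2}\le2+D$ for $Z=\Ztr$ and for $Z=\Zte$. Apply Theorem~\ref{thm:sqrt}(ii) with $R=1/2$ and $h=2(2+D)$.
\end{proof}

\section{Lower Bounds: Proof of Theorem \ref{thm:lower}}

\begin{proof}
(a) Let $z=(j,b)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and let $\ell(w,z)=\frac B2(1-b\sin w_j)$. Then $L_\mu\equiv B/2$ and $|\Delta\ell|\le\tau=B/2$. Let $X_j$ be the sum of the signs of the training examples with index $j$. Put $\alpha=\sqrt{d/n}\le1$ and take the learning rate $2n\alpha/B$. One full-batch step gives $W=\alpha(X_1,\dots,X_d)$. The gradient at zero has mean zero, so $V=\overline V=\alpha^2n=d$.

For all real $t$ we have $\E\cos(tX_j)=(1-(1-\cos t)/d)^n$. Differentiating at $t=\alpha$ gives
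\[
\gen=\frac B{2n}\sum_{j=1}^d\E[X_j\sin(\alpha X_j)]=\frac B2\sin\alpha\,\Big(1-\frac{1-\cos\alpha}d\Big)^{n-1}.
\]
Here $\sin\alpha\ge0.8\alpha$. The last factor is at least $1/2$, because $(1-\cos\alpha)/d\le1/(2n)$. Thus $\gen\ge0.2B\alpha$, whereas $\frac14\sqrt{B\tau V/n}=B\alpha/(4\sqrt2)<0.2B\alpha$.

(b) We arrange for SGD to leave a high loss on the rarely sampled points. This is a standard device in lower bounds; compare \citet{gronlund2020}. Let $z$ be uniform on $\{1,\dots,d\}$, and let $\ell(w,z)=\phi(w_z)$ with $\phi$ defined as follows.

Fix a smooth $\phi_0:\R\to[0,B/2]$ that equals $B/2$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, with $|\phi_0''|\le c_0B/2$ for an absolute constant $c_0$. Let $x_i=i/(2k+2)$ for $0\le i\le k$, and let $x_{k+1}=1$. Choose a smooth $\zeta$ with compact support in $(-1/2,1/2)$ such that $\zeta(x_i)=0$ and $\zeta'(x_i)=x_i-x_{i+1}$ for $0\le i\le k$. Set $\phi=\phi_0+\zeta/\lambda$, where the learning rate $\lambda$ is so large that $0\le\phi\le B$ and $|\phi''|\le\tau\triangleq c_0B$.

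A step on the example $j$ changes only the coordinate $j$. It sends $x_i$ to $x_{i+1}$ for $i\le k$, and it fixes $1$. Let $n_j$ be the number of occurrences of $j$ in $S$. After one epoch, coordinate $j$ equals $x_{n_j}$ and has loss $B/2$ if $n_j\le k$. Otherwise it equals $1$ and has loss $0$. With $\epsilon=1-k/\nu$, it follows that
\[
\E L_\mu(W)=\frac{Bq}2,\qquad\hat L\le\frac{Bq}2\cdot\frac k\nu,\qquad\gen\ge\frac{Bq\epsilon}2,\qquad V\le\E\|W-(1,\dots,1)\|^2\le dq.
\]
In particular $Bq/4\le\bar L\le Bq/2$ and $\kappa\le c_0Bq/\nu$.

The assumption on $k$ says that $\epsilon^2\nu\ge3$. By \citet[Lemma 5.2]{klein2015}, $\Pr(\mathrm{Bin}(n,p)\le(1-\epsilon)np)\ge e^{-9\epsilon^2np}$ whenever $0<p,\epsilon\le1/2$ and $\epsilon^2np\ge3$. If instead $\epsilon>1/2$, then $q\ge(1-1/d)^n\ge e^{-2\nu}\ge e^{-9\epsilon^2\nu}$. In both cases $\log(4e/q)\le10\epsilon^2\nu$. Therefore
\[
\kappa\,\bar L\,\log\frac{eB}{\bar L}\le\frac{c_0Bq}\nu\cdot\frac{Bq}2\cdot10\epsilon^2\nu\le20c_0\,\gen^2.
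\]
If $k=0$, then $\hat L=0$ and $\bar L=\gen/2$, so the last display gives $\kappa\log(eB/\gen)\le40c_0\,\gen$. Adding $\kappa\log(\gen/\kappa)\le\gen$ yields $\kappa\log(eB/\kappa)\le(40c_0+1)\gen$.
\end{proof}

\end{document}
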